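# Feedback-Free Approximate Tracking for Viscously Damped Robot Arms at the Optimal Local Exponential Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned models let a tracking controller trade feedback for feedforward. This article determines how much feedback a fully actuated revolute arm with viscous joint friction needs for local exponential stability. We treat arms with at least two joints: all planar arms with centers of mass on the link axes, and almost all spatial arms. If the potential energy depends on the base angle, no feedback is needed. Every smooth reference with bounded position, velocity and acceleration is then approximated, to any accuracy in position, by a locally exponentially stable motion under a prerecorded torque. Otherwise no such motion exists, but one arbitrarily weak position loop on the base joint suffices. For $N$ joints with inertia $M$ and damping $D$, every rate below the worst long-time average of $\operatorname{tr}(M^{-1}D)/2N$ is attained. In the limit of high accuracy, no static position feedback does better. For generic periodic references, a learned Lagrangian with small error $\Delta$ gives a position error of order $\Delta+1/\omega$ with torques of order $\omega$. This relation between torque and accuracy is sharp when plain feedforward is exponentially unstable. The results are existence theorems and rely on short bursts of fast vibration.

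## I. Introduction

Tracking controllers for Lagrangian systems combine a model with feedback, the PD+ law [1] being the standard example. With a Gaussian process model, the gains can be lowered as confidence in the model grows [2]. Soft robots provide a further reason to lower them, since feedback alters their mechanical behavior [3].

Evangelisti, Della Santina and Hirche [4] make minimal intervention a design principle. Their controller keeps the natural impedance of the plant and retains the helpful parts of gravity and friction through projectors. It balances feedforward against feedback using the covariance of a Lagrangian-Gaussian process (L-GP) [5], and their analysis aims at a tight exponential rate. Even with an exact model and zero gains, however, the law evaluates inertia, Coriolis matrix and projectors at the measured state. This leaves open how far the balance can be moved. Can the natural dynamics provide all of the stability, and at what rate?

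Velocity measurements are known to be dispensable when all positions are measured [6], [7]. Motions that are stable without any measurement have been found by numerical optimization and learning, for running robots [8] and for particular tasks of robot arms [9], [10]. This work is closest to ours in purpose. We know of no general theorem stating when such motions exist.

Vibrational control is closest in method. If the entries of a system matrix can be shaken directly, the trace governs stabilizability [11] and the attainable rate [12]. For mechanical systems, oscillatory forces or constraints create an averaged potential, as in Kapitza's pendulum, which can stabilize equilibria [13]–[15]. They also serve for motion planning [16]. The inertia of an arm, however, does not depend on its base angle, so the averaged potential has no stiffness in that direction. We therefore vary the vibration in time. This leads to a relative of Brockett's problem of time-varying gains [17]–[19], in which the gain has a sign constraint and the plant varies along the reference.

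### A. Contribution

We prove three results for fully actuated systems with viscous damping.

1. Under two conditions that need to hold at only one instant per time window, a prerecorded torque gives local exponential tracking up to an error of order $\Delta+1/\omega$. Basin, overshoot and tolerated model error do not depend on the vibration frequency $\omega$ (Theorem 1).
2. As the required error tends to zero, the rate of Theorem 1 is optimal among all static position feedbacks. Its torque is of optimal order for exponentially unstable periodic references (Theorem 2).
3. For the planar and generic spatial arms of Section V, the number of sensors needed to approximate every reference by a locally exponentially stable motion is zero or one. It is zero exactly when the potential depends on the base angle (Theorem 3).

The key step is Lemma 1. It shows that an arbitrarily short burst can approximately assign the whole linearized response, apart from its determinant. Its proof adapts the Lie saturation method of Jurdjevic and Kupka [20], and uses squeezing to amplify weak couplings, as in [21].

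Sections II and III give the setting and background. Section IV contains the design and its analysis, Section V treats manipulators, and Section VI concludes.

### B. Notation

Norms are Euclidean or induced, $u_j$ is the $j$th unit vector, and smooth means $C^\infty$. We write $\partial_\xi$ for the derivative with respect to $q$ in direction $\xi$, and $V'$, $V''$ for gradient and Hessian. The transition matrix of $\dot X=Y(t)X$ is $\Phi_Y(t,s)$. The commutator is $[Y,Z]=YZ-ZY$, and $\mathfrak{sl}(n)$ is the Lie algebra of real traceless $n\times n$ matrices.

## II. Problem Formulation

### A. Dynamical System

Consider the system

$$\frac{d}{dt}\frac{\partial L}{\partial\dot q}-\frac{\partial L}{\partial q}+D(q)\dot q=\tau,\qquad L=\tfrac12\dot q^\top M(q)\dot q-V(q), \tag{1}$$

with $q\in\mathbb R^N$ and state $x=(q,\dot q)$.

**Assumption 1.** The model $\mathsf m=(M,V,D)$ is smooth, with symmetric $M\succ0$ and $D\succeq0$.

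**Assumption 2.** The reference $q_d\colon[0,\infty)\to\mathbb R^N$ is smooth, and $q_d$, $\dot q_d$, $\ddot q_d$ are bounded.

The potential need not be convex, and the reference need not be slow. The friction is viscous, which is narrower than the class in [4]. We set $e=q-q_d$ and $G=M^{-1}$, and fix a closed ball $\mathcal B$ containing all points within distance one of the reference.

### B. Problem Statement

A solution $x$ is *exponentially stable with rate* $\alpha>0$ if there are $c,r>0$ such that

$$\|\tilde x(t)-x(t)\|\le c\,e^{-\alpha(t-t_0)}\|\tilde x(t_0)-x(t_0)\|,\qquad t\ge t_0\ge0, \tag{2}$$

for every solution $\tilde x$ under the same control law with $\|\tilde x(t_0)-x(t_0)\|\le r$. This notion is local in the state and uniform in time.

**Objective 1.** Given $\varepsilon>0$, find a torque $\tau(t)$, depending on time only, for which (1) has an exponentially stable solution with $\sup_t\|e(t)\|\le\varepsilon$.

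**Objective 2.** Determine the best rate, the necessary torque, and the effect of model errors.

The best rate will be

$$\alpha^*=\liminf_{\ell\to\infty}\,\inf_{t\ge0}\frac1\ell\int_t^{t+\ell}\mu(q_d(s))\,ds,\qquad \mu=\frac{\operatorname{tr}(M^{-1}D)}{2N}. \tag{3}$$

For a periodic reference, $\alpha^*$ is the mean of $\mu$ over one period.

## III. Learned Models and Variational Dynamics

### A. Background: Lagrangian-Gaussian Processes

We use one property of the L-GP [4], [5]: its posterior mean has Euler–Lagrange form. With a viscous friction model, it is given by a smooth triple $\hat{\mathsf m}=(\hat M,\hat V,\hat D)$, with Lagrangian $\hat L$, through

$$\hat\tau(q,\dot q,\ddot q)=\frac{d}{dt}\big(\hat M(q)\dot q\big)-\frac{\partial\hat L}{\partial q}+\hat D(q)\dot q. \tag{4}$$

Any other estimator of this form may be used. For $k=1,2$, we measure model errors by

$$\|\hat{\mathsf m}-\mathsf m\|_k=\|\hat M-M\|_{C^k(\mathcal B)}+\|\hat V'-V'\|_{C^{k-1}(\mathcal B)}+\|\hat D-D\|_{C^{k-1}(\mathcal B)}.$$

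### B. Background: Vibrational Stiffness

In the coordinates $z=(q,p)$ with $p=M\dot q$, the torque enters additively:

$$\dot z=F(z)+(0,\tau),\qquad F(z)=\Big(v,\ \frac{\partial L}{\partial q}(q,v)-Dv\Big),\quad v=Gp. \tag{5}$$

Define matrices $B$ and $B_D$ by $B\xi=(\partial_\xi M)v$ and $B_D\xi=(\partial_\xi D)v$. The Jacobian $\partial F/\partial z$ at $p=Mv$ is

$$A(q,v)=\begin{bmatrix}-GB&G\\ -V''+DGB-B_D&(B^\top-D)G\end{bmatrix}+K(q,vv^\top),\qquad K(q,\Lambda)=\begin{bmatrix}0&0\\-S(q,\Lambda)&0\end{bmatrix}. \tag{6}$$

Here $S(q,\Lambda)$ is symmetric, is linear in the symmetric matrix $\Lambda$, and is determined by

$$\xi^\top S(q,vv^\top)\xi=\tfrac12p^\top(\partial_\xi^2G)p=(B\xi)^\top G(B\xi)-\tfrac12v^\top(\partial_\xi^2M)v. \tag{7}$$

It is the Hessian of the vibrational part of the averaged potential [13], [14].

The first matrix in (6) is affine in $v$, the acceleration does not appear, and $\operatorname{tr}A=-2N\mu(q)$.

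## IV. Control Design

### A. Feedforward Control with Vibration Bursts

For amplitudes $a_1(t),\dots,a_N(t)\in\mathbb R^N$ and a frequency $\omega$, we apply

$$\tau(t)=\hat\tau(q_\omega,\dot q_\omega,\ddot q_\omega),\qquad q_\omega(t)=q_d(t)+\frac{\sqrt2}{\omega}\sum_{j=1}^N\frac{\sin(j\omega t)}{j}\,a_j(t). \tag{8}$$

No measurement enters (8). Write $x_\omega=(q_\omega,\dot q_\omega)$ and $A_d(t)=A(q_d,\dot q_d)$. Averaging (6) along $q_\omega$ gives

$$\dot X=\big[A_d(t)+K(q_d(t),\Lambda(t))\big]X,\qquad \Lambda=\sum_j a_ja_j^\top\succeq0. \tag{9}$$

We regard (9) as a control system with input $\Lambda$.

### B. Regular References

For constant $\Lambda$, put $K_\Lambda(t)=K(q_d(t),\Lambda)$. For a matrix function $Z$, put $\nabla Z=\dot Z-[A_d,Z]$. An instant $t_*$ is *regular* if the following two conditions hold.

- **(R1)** For some $\Lambda_0\succeq0$, we have $S(q,\Lambda_0)\succeq0$ for all $q$ near $q_d(t_*)$, and $GS(q,\Lambda_0)$ has a simple positive eigenvalue at $q=q_d(t_*)$.
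- **(R2)** The matrices $(\nabla^jK_\Lambda)(t_*)$, with $j\ge0$ and $\Lambda\succeq0$, generate the Lie algebra $\mathfrak{sl}(2N)$.

Both conditions persist for nearby instants.

A reference is *regular with window* $T$ if the curves $q_d(kT+\cdot)|_{[0,T]}$, $k=0,1,\dots$, lie in a $C^1$-compact set of smooth curves, each of which has a regular instant in $(0,T)$. In particular, a periodic or constant reference is regular as soon as it has one regular instant.

### C. Exponential Stability Analysis

The amplitudes are chosen for a design model $\mathsf m_0$ satisfying Assumption 1. This may be the plant itself or the learned model.

**Theorem 1 (Tracking without feedback).** *Let $q_d$ be regular with window $T$ for $\mathsf m_0$, and let $\alpha^*$ be computed from $\mathsf m_0$. Let $0<\alpha<\alpha^*$ and $0<\sigma<1$. There are smooth amplitudes, supported in an interior subinterval of length at most $\sigma T$ of each window, and constants $c,r,\Delta_0,\omega_0>0$ with the following property.*

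*Suppose that $\omega\ge\omega_0$, and that the plant and its estimate satisfy*

$$\|\mathsf m-\mathsf m_0\|_2\le\Delta_0,\qquad \|\hat{\mathsf m}-\mathsf m\|_1\le\Delta\le\Delta_0. \tag{10}$$

*Then every solution of (1), (8) with $\|x(t_0)-x_\omega(t_0)\|\le r$ exists for all $t\ge t_0$ and satisfies*

$$\|x(t)-x_\omega(t)\|\le c\,e^{-\alpha(t-t_0)}\|x(t_0)-x_\omega(t_0)\|+c\Delta. \tag{11}$$

*Any two such solutions satisfy (2). Moreover, $\|q_\omega-q_d\|\le c/\omega$ and $\|\tau\|\le c\,\omega$.*

**Remark 1.** The position error converges to a ball of radius $c(\Delta+1/\omega)$. Between bursts, $x_\omega=(q_d,\dot q_d)$, so (11) bounds the full error $(e,\dot e)$ there. If the learning procedure ensures (10) with probability $1-\delta$, all conclusions hold with at least that probability.

The proof rests on the following controllability result.

**Lemma 1 (Assignment of the linearized response).** *Let the open interval $J\subset(0,T)$ contain a regular instant of $q_d$. Every real $2N\times2N$ matrix with determinant $\exp(-2N\int_0^T\mu(q_d)\,dt)$ is a limit of transition matrices of (9) over $[0,T]$, generated by smooth amplitudes with compact support in $J$.*

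*Proof:* See Appendices A–C. ∎

**Proof of Theorem 1.** Steps 1 and 2 concern the design model.

*Step 1: Choice of amplitudes.* Fix $\eta>0$ such that $\alpha_1:=\alpha^*-3\eta>\alpha$. For each curve $\gamma$ in the compact set of windows, apply Lemma 1 with $|J|\le\sigma T$ and target $\exp(-\int_0^T\mu(\gamma))I$. This gives amplitudes for which the transition matrix of (9) has norm strictly less than $\exp(\eta T-\int_0^T\mu(\gamma))$.

With these amplitudes fixed, the inequality persists for curves that are $C^1$-close to $\gamma$. By compactness, finitely many choices serve all windows. Their concatenation is smooth, with bounded derivatives.

*Step 2: Averaging.* We have

$$\dot q_\omega=\dot q_d+\sqrt2\sum_j a_j\cos(j\omega t)+O(1/\omega),\qquad \ddot q_\omega=O(\omega).$$

This gives the torque bound and shows that $A_\omega=A(q_\omega,\dot q_\omega)$ is bounded uniformly in $t$ and $\omega\ge1$. Let $\bar A$ be the coefficient matrix in (9). By (6),

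$$A_\omega-\bar A=\sum_{m=1}^{2N}C_m(t)\cos(m\omega t)+O(1/\omega),$$

with $C_m$ and $\dot C_m$ bounded. Insert this into

$$\Phi_{A_\omega}(t,s)-\Phi_{\bar A}(t,s)=\int_s^t\Phi_{\bar A}(t,t')\,(A_\omega-\bar A)(t')\,\Phi_{A_\omega}(t',s)\,dt'$$

and integrate by parts. The difference is $O(1/\omega)$, uniformly for $0\le t-s\le T$.

For large $\omega$, the bound of Step 1 therefore holds for $\Phi_{A_\omega}$ on every window, with $2\eta$ in place of $\eta$. Multiplying over windows and using (3) gives

$$\|\Phi_{A_\omega}(t,s)\|\le c_1e^{-\alpha_1(t-s)}, \tag{12}$$

with $c_1$ independent of $\omega\ge\omega_0$. We also take $\omega_0$ so large that $\|q_\omega-q_d\|\le\frac12$.

*Step 3: The nonlinear plant.* Let $F$ be the vector field (5) of the plant, and put $z_0=(q_\omega,M_0\dot q_\omega)$. These curves lie in one bounded set. By uniform continuity and (10), we can choose $\rho\le\frac12$ and $\Delta_0$, independently of $\omega$, so that

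$$\Big\|\frac{\partial F}{\partial z}(z)-A_\omega(t)\Big\|\le\frac{\alpha_1-\alpha}{c_1}\quad\text{whenever}\quad\|z-z_0(t)\|\le\rho. \tag{13}$$

Now put $\hat z=(q_\omega,\hat M\dot q_\omega)$. By (4) and (8),

$$\dot{\hat z}=\Big(\dot q_\omega,\ \frac{\partial\hat L}{\partial q}(q_\omega,\dot q_\omega)-\hat D\dot q_\omega\Big)+(0,\tau)=F(\hat z)+(0,\tau)+w.$$

Since $\dot q_\omega$ is bounded and $G\hat M\dot q_\omega=\dot q_\omega+O(\Delta)$, we have $\|w\|\le c_2\Delta$, with $c_2$ independent of $\omega$. For small $\Delta_0$, the curve $\hat z$ stays within $\rho/2$ of $z_0$.

While a solution $z$ stays in the tube (13), the mean value formula gives

$$\frac d{dt}(z-\hat z)=(A_\omega+R)(z-\hat z)-w,\qquad \|R(t)\|\le\frac{\alpha_1-\alpha}{c_1}.$$

By (12) and Grönwall's inequality,

$$\|z(t)-\hat z(t)\|\le c_1e^{-\alpha(t-t_0)}\|z(t_0)-\hat z(t_0)\|+c_1c_2\Delta/\alpha.$$

For small $r$ and $\Delta_0$, the right side is below $\rho/2$, so the solution never leaves the tube. The same estimate with $w=0$ applies to the difference of two solutions.

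Finally, the map $x\mapsto z$ is uniformly bi-Lipschitz on the bounded sets involved, and it sends $x_\omega$ to within $O(\Delta)$ of $\hat z$. This proves (11) and (2). ∎

### D. Optimality of Rate and Torque

**Theorem 2 (Fundamental limits).** *Let a solution of (1) be exponentially stable with rate $\alpha$, and let $\sup_t\|e\|\le\varepsilon$ with $0<\varepsilon\le1$.*

*(a) Suppose that $\tau=\tau(t,q)$ is continuous and continuously differentiable in $q$. Then $\alpha\le\alpha^*+\ell_\mu\varepsilon$, where $\ell_\mu$ is the Lipschitz constant of $\mu$ on $\mathcal B$.*

*(b) Suppose that $\tau=\tau(t)$ is continuous with $\|\tau\|\le\bar\tau$, that $q_d$ is periodic, and that $A_d$ has a Floquet multiplier outside the closed unit disk. Then*

$$\varepsilon+\sup_t\|\dot e\|\ge c_*,\qquad \varepsilon(1+\bar\tau)\ge c_*, \tag{14}$$

*where $c_*>0$ depends only on the plant and the reference.*

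*Proof:* (a) By (2), the linearized flow has norm at most $ce^{-\alpha(t-s)}$, so its determinant is at most $c^{2N}e^{-2N\alpha(t-s)}$. Position feedback changes only the lower left block of (6). By Liouville's formula, the determinant in $z$-coordinates is $\exp(-2N\int_s^t\mu(q))$. In $x$-coordinates it gains the factor $\det M(q(s))/\det M(q(t))$, which is bounded above and below. Hence $\int_s^t\mu(q)\ge\alpha(t-s)-O(1)$, and (3) gives the claim.

(b) Choose $\lambda>0$ below the largest real part of a Floquet exponent and different from all these real parts. Then $A_d-\lambda I$ has an exponential dichotomy with a nontrivial unstable part. Dichotomies and their dimensions persist under uniformly small perturbations [22, Lecture 4]. If $e$ and $\dot e$ were uniformly small, the linearized flow would therefore be unbounded. This proves the first inequality.

By (1), $\|\ddot e\|\le C(1+\bar\tau+\|\dot e\|^2)$. Let $v$ be the maximum of $\|\dot e\|$ on an interval of length one. Taylor's formula at the maximizer gives

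$$hv\le2\varepsilon+\tfrac12Ch^2(1+\bar\tau+v^2),\qquad 0<h\le\tfrac12.$$

Either $v<8\varepsilon$, or the choice $h=4\varepsilon/v$ yields $v^2\le4C\varepsilon(1+\bar\tau+v^2)$. For $\varepsilon\le1/(8C)$, the latter implies $v^2\le8C\varepsilon(1+\bar\tau)$. A sufficiently small value of $\varepsilon(1+\bar\tau)$ would thus contradict the first inequality. ∎

For a regular, exponentially unstable periodic reference with $\alpha^*>0$, the least peak torque that achieves Objective 1 is therefore of exact order $1/\varepsilon$ as $\varepsilon\to0$.

### E. Design Interpretations

*Origin of the rate.* Friction contracts phase volume at the rate $2N\mu$, whatever the stiffness. The bursts spread this contraction evenly over all $2N$ directions.

*Role of physical consistency.* Along $q_\omega$, the torque error of the learned model can be of order $\omega\Delta$. Treating it as a generic bounded disturbance would give a radius that grows with $\omega$. By (4), its large part is the time derivative of a quantity of order $\Delta$, which is why (11) is uniform in $\omega$.

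*Start-up.* Suppose the reference starts at rest in an asymptotically stable equilibrium of the unforced plant. A sufficiently long preliminary phase with $\tau=0$ brings any compact subset of its basin within distance $r$ of $x_\omega(0)$. No sensor is then needed for initialization either.

*Condition (R1) cannot be dropped.* Take $N=1$, $M=1+q^2$, $V=-q^2/2$, $D=1$ and $q_d=0$. Condition (R2) holds, but $S(0,v^2)=-v^2$. For $|q|\le\frac14$, the lower left entry of (6) is at least $1+\frac34v^2-\frac12|v|>0$, and the upper right entry is positive. Variations $(\delta q,\delta p)$ with positive entries keep them, and $\frac d{dt}(M\delta q)=\delta p>0$. No open-loop motion confined to this interval is exponentially stable.

*Limitations.* Lemma 1 gives no bound on the amplitudes. The constants $r$ and $\Delta_0$ may be very small, and $c$ and $\omega_0$ very large. Actuator bandwidth is not modeled. In the situation of (14), the velocity error cannot be made uniformly small along with the position error.

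## V. Application to Robotic Manipulators

### A. Serial Arms

An *arm* is a fixed-base serial chain of rigid links with $N\ge2$ actuated revolute joints, and with

$$D=\operatorname{diag}(d_j)\succ0,\qquad V=V_g+\tfrac12\sum_jk_jq_j^2,\quad k_j\ge0.$$

Here $D$ is constant and $V_g$ is the potential of a uniform, possibly zero, gravity field. The arm is *planar* if its joint axes are parallel, its link lengths are positive, and each center of mass lies on its link axis at a positive distance from the proximal joint.

The inertia of an arm is analytic, and $M_{ij}$ depends only on the $q_k$ with $k>\min(i,j)$. In particular, $S(q,\Lambda)$ lies in the space $\mathbb S$ of symmetric matrices with zero first row and column. Consider the following conditions on a configuration.

- **(C1)** $\partial M_{j-1,j}/\partial q_j\ne0$ for $j=2,\dots,N$.
- **(C2)** The matrices $S(q,\Lambda)$ span $\mathbb S$.
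- **(C3)** $d_NM_{11}^2-d_1M_{11}M_{NN}+2d_1M_{1N}^2\ne0$.
- **(C4)** $(s^2M+sD+V'')u_1\ne0$ for all $s\in\mathbb C$.

The arm is *coupled* if each of (C1)–(C3) holds somewhere. All three then hold outside the zero set of a nonzero analytic function. This property does not involve the potential.

**Theorem 3 (Zero sensors or one).** *Every planar arm is coupled, and so is every spatial arm outside a closed null set of geometric, inertial and damping parameters. For a coupled arm, the following alternative holds.*

*(i) Suppose that $\partial V/\partial q_1\not\equiv0$. Then, for every reference satisfying Assumption 2, every $\varepsilon>0$ and every $\alpha\in(0,\alpha^*)$, a smooth bounded torque achieves Objective 1 with rate $\alpha$. Almost every set point is regular, and for each $T$ so is an open dense set of smooth $T$-periodic references.*

*(ii) Suppose that $\partial V/\partial q_1\equiv0$. Then no open-loop motion is asymptotically stable. For any $k>0$, the tracking conclusion of (i) holds after adding the single loop $-k(q_1-q_{\omega,1})u_1$ to (8).*

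We first record a test for (R2) at rest.

**Lemma 2.** *If (C2)–(C4) hold at a configuration of an arm, then the constant reference at that configuration satisfies (R2).*

*Proof:* See Appendix D. ∎

**Proof of Theorem 3.**

*Step 1: Coupling.* For a planar arm, let $\theta_i=q_1+\dots+q_i$. Then

$$M_{jl}=\sum_{i\ge j,\ k\ge l}m_{ik}\cos(\theta_i-\theta_k),$$

with constants $m_{ik}=m_{ki}>0$. For $i<k$, $m_{ik}$ is the length of link $i$ times the first moment of link $k$ about joint $k$, with all later masses placed at the tip of link $k$.

At $q=0$ we have $\partial^2M_{j-1,j}/\partial q_j^2=-\sum_{k\ge j}m_{j-1,k}<0$. Hence no function in (C1) vanishes identically.

The first derivatives of $M$ vanish at $q=0$. With $w_i=v_1+\dots+v_i$ and $\zeta_i=\xi_1+\dots+\xi_i$, equation (7) becomes

$$\xi^\top S(0,vv^\top)\xi=\sum_{i<k}m_{ik}w_iw_k(\zeta_i-\zeta_k)^2. \tag{15}$$

The forms $(\zeta_i-\zeta_k)^2$ are a basis of $\mathbb S$, so (C2) holds at $q=0$.

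For $q_2=\dots=q_{N-1}=0$, the expression in (C3) is a quadratic polynomial in $\cos q_N$. Its leading coefficient is $(4d_N+2d_1)(\sum_{i<N}m_{iN})^2>0$. Thus planar arms are coupled.

The parameters of spatial arms form a connected open set that contains planar arms, and $M$ depends analytically on them. Each of (C1)–(C3), at a suitable fixed configuration, follows from the nonvanishing of an analytic function of the parameters. These functions are nonzero at a planar arm, so their zero sets are closed and null.

*Step 2: (C1) and (C2) imply (R1).* Let $j\ge2$. The entry $M_{jj}$ depends only on the $q_k$ with $k>j$. Component $j-1$ of $(\partial_\xi M)u_j$ equals $\xi_j\,\partial M_{j-1,j}/\partial q_j$ plus terms in the $\xi_k$ with $k>j$. By (7) and (C1), there are $c,C>0$ with

$$\xi^\top S(q,u_ju_j^\top)\xi\ge c\,\xi_j^2-C\sum_{k>j}\xi_k^2.$$

For large $R$, the choice $\Lambda_0=I+\sum_{j\ge2}R^ju_ju_j^\top$ therefore makes $S$ positive definite in $(\xi_2,\dots,\xi_N)$. By (C2), a small change of $\Lambda_0\succ0$ makes the positive eigenvalues of $GS$ simple. Since $Su_1=0$ identically, $S\succeq0$ persists near $q$.

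*Step 3: (C4) holds somewhere in case (i).* The function $f=\partial V_g/\partial q_1$ has the form $f_c\cos q_1+f_s\sin q_1$, with coefficients depending on $q_2,\dots,q_N$. Fix these coordinates so that (C2), (C3) and $M_{12}\ne0$ hold, and so that $(k_1,f_c,f_s)\ne0$. This is possible by analyticity. The vectors $Mu_1$ and $u_1$ are then linearly independent and do not depend on $q_1$.

Suppose that (C4) fails for every $q_1$. Let $s$ and $\tilde s$ be roots at $q_1$ and $q_1+\pi$. Both are real, because $s^2Mu_1+sd_1u_1$ must be a real vector. We have $V''u_1=k_1u_1+f'$, and $f'$ changes sign under the shift by $\pi$. Adding the two equations gives

$$(s^2+\tilde s^2)Mu_1+\big[(s+\tilde s)d_1+2k_1\big]u_1=0.$$

Hence $s=\tilde s=0$ and $k_1=0$. It follows that $f'=0$ for all $q_1$, so $f_c=f_s=0$, a contradiction.

*Step 4: Regular references are dense.* By Step 3 and Lemma 2, (R2) holds for some constant reference. There, finitely many brackets of the matrices $\nabla^jK_\Lambda$ form a basis of $\mathfrak{sl}(2N)$. For a general reference, the determinant of these brackets is an analytic function of finitely many derivatives $(q_d,\dot q_d,\dots)$ at one instant. It is not identically zero, even when restricted to constant references.

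Together with Step 2, this shows that regularity holds on an open dense set of such jets, and at almost every set point. A small bump function moves any jet into this set, which proves the claim on periodic references.

Now let $q_d$ be any reference, and let $h=1/m$ with $m$ a large integer. Round the values $q_d(jh)$ to the lattice $h^2\mathbb Z^N$, interpolate linearly, extend affinely to $t<0$, and mollify at scale $h$. The result is within $O(h)$ of $q_d$ in the uniform $C^1$ norm. Because $q_d$ is bounded, it has only finitely many distinct windows of length one. Add a small interior bump to each of them to create a regular instant.

We obtain regular references arbitrarily close to $q_d$. Since $\alpha^*$ is continuous in the uniform norm, Theorem 1 with $\mathsf m_0=\hat{\mathsf m}=\mathsf m$ proves (i).

*Step 5: Case (ii).* A constant shift of $q_1$ maps solutions to solutions with the same torque, which excludes asymptotic stability. The added loop consists of a spring $k_1=k$ and its feedforward compensation. Hence (i) applies to the arm with this spring. ∎

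### B. Two-Link Manipulator

Consider the benchmark of [4], with uniform unit links, gravity $10$, and only the linear part $D=I$ of its dampers:

$$M=\begin{bmatrix}\frac53+\cos q_2&\frac13+\frac12\cos q_2\\ \frac13+\frac12\cos q_2&\frac13\end{bmatrix},\qquad V=-15\cos q_1-5\cos(q_1+q_2).$$

At $q_2=0$ we have $S(q,u_1u_1^\top)=\frac12u_2u_2^\top$, which gives (R1) and (C2). The expression in (C3) equals $137/18$. The vector in (C4) is

$$\big(\tfrac83s^2+s\pm20,\ \tfrac56s^2\pm5\big),$$

with the upper signs for the hanging position and the lower signs for the upright one. It has no zero, so both positions are regular.

Hence the arm can be balanced arbitrarily near the upright position, on a fixed pivot and without sensors, at any rate below $\alpha^*=27/7\ \mathrm s^{-1}$. Accuracy $\varepsilon$ takes a peak torque of exact order $1/\varepsilon$. A steady averaged potential cannot achieve this: for every constant $\Lambda$ we have $u_1^\top(V''+S)u_1=-20$, so (9) has a positive real eigenvalue.

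The references in [4] are $q_d=\frac\pi2\sin(\nu_dt)(1,1)$. At $t=0$, choose the brackets in Step 4 to form a basis for the hanging position at rest. Their determinant is a polynomial in $\nu_d$ that is nonzero at $\nu_d=0$. Theorem 1 therefore applies to these references at all but finitely many frequencies, with constants depending on $\nu_d$.

### C. Planar Soft Robot

The soft robot in [4] is simulated as a uniform rod of unit mass and length, cut into $100$ links with equal springs and dampers. Consider this chain with any number $N\ge3$ of links, all actuated, under gravity $g>0$.

In the straight hanging position, (15) with $v=u_1$ is positive definite in $(\xi_2,\dots,\xi_N)$. Together with (C2), this gives (R1) as in Step 2. Condition (C3) holds because $M_{11}>M_{NN}$. If joint $j\ge2$ sits at arc length $l_j$, then

$$M_{1j}=\tfrac16(1-l_j)^2(2+l_j),\qquad V''_{1j}=\tfrac g2(1-l_j)^2.$$

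The ratio of these two entries differs for $j=2$ and $j=3$, which gives (C4). As for the two-link arm, each reference $\bar a\sin(\nu_dt)$ with fixed $\bar a\in\mathbb R^N$ is regular at all but finitely many frequencies.

## VI. Conclusion

For coupled arms with viscous friction, the balance between feedforward and feedback can be moved all the way to feedforward, unless the base angle is a symmetry. In that case one encoder suffices. Natural friction fixes the best local rate, and for regular, exponentially unstable periodic references the price is a peak torque inversely proportional to the position error. Explicit burst designs with useful basins, nonlinear friction, and actuator dynamics remain open.

## Appendix: Supplementary Proofs

### A. Admissible Generators

In Appendices A–C, we allow all bounded measurable inputs $\Lambda(t)\succeq0$ in (9). This does not enlarge the closure of the set of transition matrices. Indeed, the columns of $\Lambda^{1/2}$ can be approximated in $L^2$ by smooth compactly supported amplitudes.

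Let $I_0\subset J$ be an open interval. For $s<t$ in $I_0$, let $\mathcal R(t,s)$ be the closure of the set of transition matrices of (9) from $s$ to $t$. Concatenation gives $\mathcal R(t,t')\mathcal R(t',s)\subset\mathcal R(t,s)$. A *jump at* $t$ is a limit of matrices in $\mathcal R(t+h_k,t)$ with $h_k\downarrow0$.

We define three sets of smooth matrix functions on $I_0$.

- $Y\in\mathcal A$ if $\Phi_Y(t,s)\in\mathcal R(t,s)$ for all $s<t$.
- $Z\in\mathcal W$ if $e^{\theta Z(t)}$ is a jump at $t$, for all $t$ and all $\theta\ge0$.
- $\mathcal L=\mathcal W\cap(-\mathcal W)$.

Clearly $A_d+K_\Lambda\in\mathcal A$ for $\Lambda\succeq0$. In the next lemma, limits are locally uniform and are taken within the smooth functions.

**Lemma 3.**

*(a) The set $\mathcal A$ is closed and convex.*

*(b) We have $Z\in\mathcal W$ if and only if $Y+\theta Z\in\mathcal A$ for all $\theta\ge0$, for one or equivalently every $Y\in\mathcal A$. Hence $\mathcal W$ is a closed convex cone. The set $\mathcal L$ is a closed vector space that is stable under multiplication by smooth scalar functions.*

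*(c) If $Y_k\in\mathcal A$, $\epsilon_k\downarrow0$ and $\epsilon_kY_k\to Z$, then $Z\in\mathcal W$.*

*(d) If $Z\in\mathcal L$ and $g=e^Z$, then $Y^g:=gYg^{-1}+\dot gg^{-1}\in\mathcal A$ for all $Y\in\mathcal A$, and $g\mathcal Lg^{-1}\subset\mathcal L$.*

*Proof:* (a) Closedness follows from continuous dependence. Convexity follows by fast switching between two generators.

(b) If the ray lies in $\mathcal A$, then $\Phi_{Y+\theta Z/h}(t+h,t)\to e^{\theta Z(t)}$ as $h\downarrow0$, so $Z\in\mathcal W$.

Conversely, let $Z\in\mathcal W$ and $Y\in\mathcal A$. On a partition of $[s,t]$ with step $h$, each factor $\Phi_Y(t_{i+1},t_i)e^{h\theta Z(t_i)}$ lies in $\mathcal R(t_{i+1},t_i)$. The product of these factors converges to $\Phi_{Y+\theta Z}(t,s)$.

The statement on scalar multiples follows directly from the definition by jumps.

(c) For $Y\in\mathcal A$, the convex combinations $(1-\theta\epsilon_k)Y+\theta\epsilon_kY_k$ converge to $Y+\theta Z$.

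(d) The transition matrix of $Y^g$ is $g(t)\Phi_Y(t,s)g(s)^{-1}$. It is the limit of

$$\Phi_{Y+Z/h}(t,t-h)\,\Phi_Y(t-h,s+h)\,\Phi_{Y-Z/h}(s+h,s)\in\mathcal R(t,s).$$

For $\tilde Z\in\mathcal L$ and all real $\theta$, we then have $Y^g+\theta g\tilde Zg^{-1}=(Y+\theta\tilde Z)^g\in\mathcal A$. By (b), $g\tilde Zg^{-1}\in\mathcal L$. ∎

### B. Removing the Sign Constraint

Choose $I_0\subset J$ to consist of regular instants with a common $\Lambda_0$. Shrink it around a point where $GS(q_d,\Lambda_0)$ has the largest number of distinct eigenvalues. This matrix is smoothly similar to a symmetric one, and its multiplicities are now constant. Hence there is a smooth invertible $\Psi$ with

$$\Psi^{-1}GS\Psi=\Omega(t)=\operatorname{diag}(\lambda_j(t))\succeq0,$$

where $\lambda_1>0$ is simple.

Write the position component of a solution of (9) as $\Psi y$. The passage to the coordinates $(y,\dot y)$ is a smooth invertible linear change that does not depend on the input. The definitions of Appendix A and condition (R2) transform covariantly under it, so we work in these coordinates and keep the symbols $A_d$ and $K_\Lambda$.

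For $\Lambda=k(t)\Lambda_0$, system (9) becomes

$$\ddot y+E_1(t)\dot y+E_0(t)y+k(t)\Omega(t)y=0,\qquad k\ge0, \tag{16}$$

with smooth $E_0$ and $E_1$. The constant vectors $b=(0,u_1)$ and $c=(u_1,0)$ satisfy $c^\top b=0$ and $c^\top A_db=1$.

**Lemma 4.** *The matrix $P_0=bc^\top$ belongs to $\mathcal L$.*

*Proof:* Fix $t_0\in I_0$ and $\theta\in\mathbb R$. We must show that $I+\theta P_0$ is a jump at $t_0$.

*Step 1: A symmetric return.* Let $\nu=(\nu_1,\dots,\nu_m)$ list the square roots of the distinct positive entries of $\Omega(t_0)$. For a bounded function $\kappa(s)$, let $\psi_j$ solve

$$\psi_j''+\nu_j^2\kappa\psi_j=0,\qquad \psi_j(0)=1,\quad \psi_j'(0)=0.$$

The polar angle $\phi_j$ of $(\psi_j,-\psi_j'/\nu_j)$ satisfies $\phi_j'=\nu_j[1+(\kappa-1)\cos^2\phi_j]$.

On $[0,1]$, take $\kappa=1+\sum_i\vartheta_i\cos^2(\nu_is)$. At $\vartheta=0$,

$$\frac{\partial\phi_j(1)}{\partial\vartheta_i}=\nu_j\int_0^1\cos^2(\nu_is)\cos^2(\nu_js)\,ds.$$

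This is a rescaled Gram matrix of linearly independent functions, so it is invertible. Thus $\phi(1)$ covers a neighborhood of $\nu$ while $\kappa\ge\frac12$.

By Dirichlet's approximation theorem, there are $\ell\ge2$ with $\ell\nu$ arbitrarily close to $\pi\mathbb Z^m$. Put $\kappa=1$ on $(1,\ell]$. We can then choose $\ell$ and $\vartheta$ so that $\phi(\ell)=\phi(1)+(\ell-1)\nu\in\pi\mathbb Z^m$. This means $\psi_j'(\ell)=0$ for all $j$.

Extend $\kappa$ to $[0,2\ell]$ by reflection about $\ell$. Let $U$ be the diagonal solution of $U''+\kappa\Omega(t_0)U=0$ with $U(0)=I$ and $U'(0)=0$. It is even about $\ell$, so $U(2\ell)=I$ and $U'(2\ell)=0$.

*Step 2: Detuning the return.* Put $t=t_0+\epsilon s$ and $k=\epsilon^{-2}(\kappa+\epsilon\chi)$, with a bounded function $\chi$ to be chosen. For small $\epsilon$, we have $k\ge0$. Equation (16) becomes

$$y''+\kappa\Omega y=-\epsilon\big[E_1y'+(\chi\Omega+s\kappa\dot\Omega)y\big]+O(\epsilon^2),$$

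where $\Omega$, $\dot\Omega$ and $E_1$ are evaluated at $t_0$.

Start from $(y,\dot y)=(y_0,v_0)$, so that $y'(0)=\epsilon v_0$. Then $y=Uy_0+O(\epsilon)$ and $y'=U'y_0+O(\epsilon)$. Integrate the identity $(Uy'-U'y)'=U(y''+\kappa\Omega y)$ over $[0,2\ell]$ and divide by $\epsilon$. As $\epsilon\to0$, the final state $(y,\dot y)$ tends to $(y_0,v_0-\Xi y_0)$, where

$$\Xi=\int_0^{2\ell}UE_1U'\,ds+\int_0^{2\ell}(\chi\Omega+s\kappa\dot\Omega)U^2\,ds.$$

The first integrand is odd about $\ell$, so the first integral vanishes. The second integral is diagonal. Its entries agree for equal eigenvalues, since the multiplicities are constant. They vanish where $\lambda_j(t_0)=0$, since $\lambda_j\ge0$ forces $\dot\lambda_j(t_0)=0$.

The functions $\psi_1^2,\dots,\psi_m^2$ are linearly independent, because on $[1,\ell]$ they contain the distinct frequencies $2\nu_j$. The numbers $\int\chi\psi_j^2$ can therefore be assigned freely. Since $\lambda_1$ is simple, we can achieve $\Xi=-\theta u_1u_1^\top$. The resulting jump is $I+\theta P_0$. ∎

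### C. Proof of Lemma 1

Call $P\in\mathcal L$ a *shear* if $P(t)$ has rank one and $P(t)^2=0$ for all $t$. For $Y\in\mathcal A$, put $\nabla_YZ=\dot Z-[Y,Z]$. This is a derivation of the commutator, and $\nabla=\nabla_{A_d}$.

*Step 1: If $P$ is a shear, then $\nabla_YP\in\mathcal L$.* For $g=I+\theta P$, Lemma 3(d) gives

$$Y^g=Y+\theta\nabla_YP-\theta^2(PYP+\dot PP)\in\mathcal A.$$

Both $PYP$ and $\dot PP=-P\dot P$ vanish on the kernel of $P$ and take values in its range. They are therefore smooth scalar multiples of $P$, and lie in $\mathcal L$. By Lemma 3(b), $Y+\theta\nabla_YP\in\mathcal A$ for all real $\theta$, which proves the claim.

*Step 2: There is a shear $Q_0$ with $\operatorname{tr}(P_0Q_0)=1$.* By Lemma 4 and Step 1,

$$H=-\nabla P_0=A_dbc^\top-bc^\top A_d\in\mathcal L.$$

This matrix has rank at most two and satisfies $Hb=-b$ and $c^\top H=c^\top$. Hence $H=\Pi_+-\Pi_-$, with smooth spectral projectors

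$$\Pi_+=b_+c^\top,\qquad \Pi_-=bc_-^\top,\qquad c^\top b_+=c_-^\top b=1,\qquad c_-^\top b_+=0.$$

Let $g=e^{\theta H}$ and $\theta\to\infty$. Since $c$ is constant and $c^\top b=0$, we have $\dot\Pi_+\Pi_-=0$. Thus

$$e^{-2\theta}A_d^{\,g}\to\Pi_+A_d\Pi_-+\dot\Pi_+\Pi_-=b_+c_-^\top=:Q_0.$$

By Lemma 3(c), $Q_0\in\mathcal W$, and so $Z=Q_0-P_0\in\mathcal W$. Direct multiplication gives $Z^3=-Z$. The map $\theta\mapsto e^{\theta Z}$ is therefore periodic, which implies $Z\in\mathcal L$. Hence $Q_0=Z+P_0$ is a shear, and $\operatorname{tr}(P_0Q_0)=1$.

*Step 3: An invariant ideal.* Let $\mathcal P$ be the set of shears $P$ for which some shear $Q$ satisfies $\operatorname{tr}(PQ)\equiv1$. It is nonempty by Step 2. Let $\mathcal T\subset\mathcal L$ be the closure of its real span, under locally uniform convergence of all derivatives.

For $Z\in\mathcal L$, conjugation by $e^{\theta Z}$ preserves $\mathcal P$, by Lemma 3(d). Differentiating at $\theta=0$ gives

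$$[\mathcal L,\mathcal T]\subset\mathcal T. \tag{17}$$

For a pair $P,Q$ as above, both lie in $\mathcal P$, and $[P,[P,Q]]=-2PQP=-2P$. Applying $\nabla_Y$ yields

$$-2\nabla_YP=[\nabla_YP,[P,Q]]+[P,[\nabla_YP,Q]]+[P,[P,\nabla_YQ]].$$

By Step 1 and (17), every term on the right lies in $\mathcal T$. Consequently $\nabla_Y\mathcal T\subset\mathcal T$ for every $Y\in\mathcal A$.

Take $Y=A_d$ and $Y=A_d+K_\Lambda$ and subtract. This gives $[K_\Lambda,\mathcal T]\subset\mathcal T$. The smooth functions $Z$ with $[Z,\mathcal T]\subset\mathcal T$ form a Lie algebra. It is stable under $\nabla$, because $[\nabla Z,P]=\nabla[Z,P]-[Z,\nabla P]$. Hence it contains every $\nabla^jK_\Lambda$.

Fix $t_*\in I_0$. The values at $t_*$ of the elements of $\mathcal T$ form a nonzero subspace of $\mathfrak{sl}(2N)$, and by (R2) this subspace is an ideal. Since $\mathfrak{sl}(2N)$ is simple, every traceless matrix is the value at $t_*$ of an element of $\mathcal L$.

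*Step 4: Assignment.* Every real matrix $g$ with $\det g=1$ is thus a finite product $e^{Z_m(t_*)}\cdots e^{Z_1(t_*)}$ with $Z_i\in\mathcal L$. Use the generators $A_d+Z_i/h$ on consecutive intervals of length $h$, and let $h\downarrow0$. This shows that $g$ is a jump at $t_*$, and the same then holds in the original coordinates.

With $\Lambda=0$ elsewhere, the transition matrices over $[0,T]$ approach

$$\Phi_{A_d}(T,t_*)\,g\,\Phi_{A_d}(t_*,0).$$

By Liouville's formula, these are all the matrices with the stated determinant. ∎

### D. Proof of Lemma 2

At rest, (6) reduces to

$$A=\begin{bmatrix}0&G\\-V''&-DG\end{bmatrix},$$

and $\nabla Z=-[A,Z]$ for constant $Z$. Let $\mathfrak k\subset\mathfrak{sl}(2N)$ be the algebra generated in (R2), and let $\mathfrak g$ be the complexification of $\mathbb RA+\mathfrak k$. Since $[\mathfrak g,\mathfrak g]$ lies in the complexification of $\mathfrak k$, it suffices to show that $\mathfrak g\supset\mathfrak{sl}(2N,\mathbb C)$.

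By (C2), $\mathfrak k$ contains the map $K_S\colon(\xi,\eta)\mapsto(0,-S\xi)$ for every $S\in\mathbb S$. Some of these maps have rank one.

*Step 1: $\mathfrak g$ is irreducible.* Let $W\subset\mathbb C^{2N}$ be a nonzero proper invariant subspace.

Suppose first that $\xi\in\mathbb Cu_1$ for all $(\xi,\eta)\in W$. An eigenvector of $A$ in $W$, with eigenvalue $s$, has $\eta=sM\xi$ and $(s^2M+sD+V'')\xi=0$, where $\xi\ne0$. This contradicts (C4).

Otherwise, applying the maps $K_S$ shows that $W$ contains every $(0,\eta)$ with $\eta_1=0$. The annihilator of $W$ then contains a left eigenvector $(\zeta^\top,w^\top)$ of $A$ with $w\in\mathbb Cu_1$. Its equations are $\zeta=(sM+D)w$ and $(s^2M+sD+V'')w=0$, where $w\ne0$. This again contradicts (C4).

*Step 2: $\mathfrak g$ is not symplectic.* We use Cartan's theorem [23]: an irreducible complex Lie algebra of $n\times n$ matrices that contains a matrix of rank one is $\mathfrak{sl}(n,\mathbb C)$, $\mathfrak{gl}(n,\mathbb C)$, $\mathfrak{sp}$ or $\mathfrak{sp}+\mathbb CI$. Here $\mathfrak{sp}$ is the algebra preserving some nondegenerate skew form.

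Suppose that one of the last two cases occurs. The traceless matrices $A+\mu I$ and $K_S$ then lie in $\mathfrak{sp}$. Taking adjoints with respect to the skew form gives $\operatorname{tr}[(A+\mu I)^2K_S]=0$, that is,

$$\operatorname{tr}\big[(GDG-2\mu G)S\big]=0\qquad\text{for all }S\in\mathbb S.$$

Taking $S=(Mv)(Mv)^\top$ shows that $v^\top Dv=2\mu\,v^\top Mv$ whenever $u_1^\top Mv=0$. Since $\operatorname{tr}(GD)=2N\mu$, the same identity holds for $v=u_1$. Hence $2\mu=d_1/M_{11}$.

Now insert $v=u_N-(M_{1N}/M_{11})u_1$. This gives

$$d_NM_{11}^2-d_1M_{11}M_{NN}+2d_1M_{1N}^2=0,$$

contrary to (C3). Therefore $\mathfrak g\supset\mathfrak{sl}(2N,\mathbb C)$. ∎
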